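\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The width of absolute abstraction: sharp bounds on the distance of a sigmoid layer from the Hierarchical Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orientale Caputo, Seiffert, Frausin and Marsili argue that depth and breadth drive neural representations towards the Hierarchical Feature Model (HFM). We determine how close a layer can get. We consider $n$ binary sigmoid units that are conditionally independent given $k\ge2$ binary parent units. The weights and the distribution of the parents are arbitrary, so any depth and any training data are allowed. For couplings $0<g\le g_c+1$, where $g_c$ is the critical point, the least Kullback--Leibler divergence of the layer from the HFM is $\max\{0,\,H[E]-\log(k\log k)\}$ up to an additive absolute constant. Here $H[E]$ is the relevance of the HFM. In particular, $\Theta(n/\log n)$ parents are necessary and sufficient to come within any fixed divergence of the critical HFM, although this model is a mixture of only $n+1$ product distributions. We also give matching bounds for the divergence in the opposite direction, for the fixed point of the zooming-out transformation, and for parents of finite precision.
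\end{abstract}

\bigskip

Ref.~\cite{source} proposes that a representation becomes absolutely abstract when it reaches a fixed point of a renormalisation group (RG) transformation. The fixed points found there are the Hierarchical Feature Model (HFM) of Ref.~\cite{xie} and one of its marginals. The Kullback--Leibler (KL) divergence from these distributions is taken as a measure of abstraction. In experiments, it tends to decrease as networks get deeper and data get broader.

We ask how small this divergence can be made. The RG acts on arbitrary distributions, whereas the units of a layer are driven through a sigmoid by the units of an adjacent layer, which we call their parents. Depth and breadth can change the weights and the distribution of the parents, but they leave this mechanism in place. We show that it imposes a floor on the divergence, and we construct layers that reach the floor up to constants.

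The floor is set by the number of levels of detail that the parents can select. To produce level $m$ of the HFM, a layer must leave the features before the $m^{\rm th}$ undetermined and switch off those after it. With $k$ binary parents there are $2^k$ states available for this task. We prove that they can select only $O(k\log k)$ levels, and that this number is attained. Near its critical point $g_c$, the HFM on $n$ features occupies about $\min\{n,1/|g-g_c|\}$ levels. The floor is a function of the ratio of these two numbers.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:frame} defines the setting. The results are stated and interpreted in Section~\ref{sec:results}, and their limits are discussed in Section~\ref{sec:end}. Complete proofs are in the Appendices.

\section{Literature review}
\label{sec:lit}

The HFM was derived in Ref.~\cite{xie} from two requirements. An active feature should carry no information on coarser ones, and the relevance~\cite{relevance}, which is the entropy of the coding cost, should be maximal. Ref.~\cite{source} recovers the model from the RG and compares it with the layers of Deep Belief Networks (DBNs) and auto-encoders. It does not bound the divergence that these architectures can achieve.

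General results on representational power leave an exponential gap for this model. The HFM is a mixture of $n+1$ product distributions with disjoint supports, so a Restricted Boltzmann Machine (RBM) with $n$ hidden units approximates it arbitrarily well~\cite{mra}. In the other direction, the parents must carry the common information~\cite{wyner} of the features, which at the critical point is about $\log_2 n$ bits. Counting parameters does not help, because the target has a single one. The mode-counting obstructions of Ref.~\cite{mm} do not help either, because the target has a single mode. The exponential lower bounds of Ref.~\cite{martens} concern RBMs with bounded weights and a target built from the inner product function. Ref.~\cite{lrww} proves an $\Omega(n/\log n)$ bound for sigmoid circuits with unrestricted weights, by a VC dimension argument. That bound concerns the computation of a Boolean function at depth two, and not sampling. We know of no earlier lower bound for the HFM beyond the logarithmic one, and of no construction of sublinear width.

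The quantity $k\log k$ is familiar in combinatorial optimisation. By a lemma of Goemans, a geometrically increasing sequence of subset sums of $k$ real numbers has length $O(k\log k)$, and Goldmann showed that this is tight (see~\cite{radzik,ggj}). Our construction starts from this known fact. We include a proof of the version we need, using the Fourier argument familiar from large-weight threshold gates~\cite{hastad,alonvu}. Our lower bound does not follow from Goemans' lemma. Each unit has its own linear form, and a level may be produced by mixing exponentially many parent states, none of which produces it alone. We handle this by an entropy increment argument of the kind used for random walks on groups~\cite{kv}. We combine it with barycentric spanners~\cite{ak} and with volume and log-determinant potentials of the kind used in online learning~\cite{cbl}.

\section{The framework}
\label{sec:frame}

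Logarithms are natural, $D$ is the KL divergence, and $c,C,C_0,C_1$ are positive absolute constants. The values of $c$ and $C$ may change from line to line.

A layer consists of $n$ binary units $\bs=(s_1,\dots,s_n)$ with parents $\bv\in\{0,1,\dots,Q\}^k$, where $k,Q\ge1$. Unit $i$ feels a field $\theta_i(\bv)$, which is any affine function of $\bv$. The representation of the layer is
\begin{equation}
\label{eq:layer}
q(\bs)=\sum_{\bv}\rho(\bv)\,q_{\bv}(\bs),\qquad
q_{\bv}(\bs)=\prod_{i=1}^n\frac{e^{s_i\theta_i(\bv)}}{1+e^{\theta_i(\bv)}},
\end{equation}
where $\rho$ is any distribution. Let $\cM$ be the set of all such $q$, and put
\begin{equation}
\Lambda=k\log(2kQ).
\end{equation}
The case $Q=1$ covers RBMs and every layer of a DBN. The parents are the layer above when the DBN generates samples, and the layer below when it is clamped to data. Larger $Q$ covers the sampled latent bits of the auto-encoders of Ref.~\cite{source}, provided that the activities of the last encoder layer lie on a uniform grid of $Q+1$ values. The set $\cM$ is closed under permuting and flipping units. Our bounds therefore hold for every choice of the gauge and of the ordering used in~\cite{source} to fit the HFM.

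The level of detail is $m_{\bs}=\max\{i:s_i=1\}$, with $m_{\bzero}=0$. Let $\nu_m$ be uniform on $\{m_{\bs}=m\}$, and let $U_j$ be uniform on $\{m_{\bs}\le j\}$. We call $p$ \emph{hierarchical} if $p=\sum_{m=0}^n\pi_m\nu_m$ for some distribution $\pi$ of the level. Its relevance $H[E]$ is the entropy of $E=-\log p(\bs)$ under $p$. Since $E$ is a function of the level, $H[E]\le H[m_{\bs}]$.

Both fixed points of Ref.~\cite{source} are hierarchical. With $g_c=\log2$, $\xi=2e^{-g}$ and $\alpha=1-\xi$, they are
\begin{equation}
\label{eq:fixed}
h_n(\bs)=\frac{e^{-gm_{\bs}}}{Z_n},\qquad
p^*(\bs)=\frac{2\alpha}{1+\alpha}\,e^{-gm_{\bs}}+\frac{1-\alpha}{1+\alpha}\,e^{-gn}.
\end{equation}
The first is the HFM, which is fixed under zooming in. The second is defined for $g>g_c$ and is fixed under zooming out. We set
\begin{equation}
\ell=\min\left\{n,\left\lceil 1/|g-g_c|\right\rceil\right\},
\end{equation}
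with $\ell=n$ at $g=g_c$. This is the effective number of levels of the HFM: for $0<g\le g_c+1$ its relevance is $H[E]=\log\ell+O(1)$ (Appendix~\ref{app:fixed}).

\section{The distance from the fixed points}
\label{sec:results}

\subsection{What a layer cannot do}

Fix the fields $\theta_1,\dots,\theta_n$. Call unit $j$ a \emph{cut} if, for some $\rho$, the marginal of $q$ on $\bs_{1:j}$ is within total variation $1/10$ of the law under which $\bs_{1:j-1}$ is uniform and $s_j=0$. Different cuts may use different $\rho$. The main step of the paper is the following bound.

\begin{proposition}
\label{prop:cuts}
For any $n$ and any fields, there are at most $C_0\Lambda$ cuts.
\end{proposition}

The idea is that $q$ sees $\bs$ only through the sum $\sum_is_i\bw_i$ of the weight vectors of the active units. For uniform $\bs$, this sum is a random walk in $k+1$ dimensions. At a cut, $q$ distinguishes $s_j=0$ from $s_j=1$, so the position of the walk must reveal its last step. This costs a constant amount of entropy. Because the parents lie on a lattice, only a limited amount of entropy is available at the resolution that they can probe. Very large weights need a separate argument. The proof is in Appendix~\ref{app:cuts}.

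Proposition~\ref{prop:cuts} limits the approximation of every hierarchical distribution. Sort the level probabilities as $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$, padded with zeros, and define
\[
\Pi=\sum_{r\le\lceil\Lambda\rceil}\pi_{(r)},\qquad G=\sum_r r\,\pi_{(r)}.
\]
Thus $\Pi$ is the mass of the $\lceil\Lambda\rceil$ most likely levels, and $G$ is the mean number of guesses needed to find the level~\cite{massey}.

\begin{theorem}
\label{thm:lower}
For every hierarchical $p$ and every $q\in\cM$,
\begin{align}
D(q\|p)&\ge-\log\Pi-C,\label{eq:lowrev}\\
D(p\|q)&\ge\frac{c\,G}{\Lambda}-3\ \ge\ \frac{c\,e^{H[E]-1}}{\Lambda}-3.\label{eq:lowfwd}
\end{align}
\end{theorem}

The first divergence has the direction used in Ref.~\cite{source} to measure abstraction. The second is the one minimised by maximum likelihood training on samples from $p$. The proof is in Appendix~\ref{app:lower}.

\subsection{What a layer can do}

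For the two fixed points these bounds are attained, up to constants, by a weight matrix of rank one. A single linear function of the parents can take order $\Lambda$ geometrically spaced positive values. Each unit is inhibited in proportion to this function, and finer units are more sensitive to it than coarser ones. Each value then silences the units beyond some level and leaves those before it nearly unbiased. Appendix~\ref{app:upper} chooses the sensitivities and proves our main result.

\begin{theorem}
\label{thm:main}
Let $n,k,Q\ge1$. For $0\le g\le g_c+1$,
\begin{align}
\log\left(1+\frac{\ell}{\Lambda}\right)-C\ &\le\ \inf_{q\in\cM}D(q\|h_n)\ \le\ \log\left(1+\frac{C\ell}{\Lambda}\right),\label{eq:mainrev}\\
\frac{c\,\ell}{\Lambda}-3\ &\le\ \inf_{q\in\cM}D(h_n\|q)\ \le\ \frac{C\ell}{\Lambda}.\label{eq:mainfwd}
\end{align}
For $g_c<g\le g_c+1$,
\begin{gather}
\left|\inf_{q\in\cM}D(q\|p^*)+\log\min\{1,\ \xi^n+\alpha\Lambda\}\right|\le C,\label{eq:starrev}\\
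\frac{c\,\alpha\ell^2}{\Lambda}-3\ \le\ \inf_{q\in\cM}D(p^*\|q)\ \le\ \frac{C\alpha\ell^2}{\Lambda}.\label{eq:starfwd}
\end{gather}
\end{theorem}

For $Q=1$, the freedom to choose $\rho$ can be supplied by depth. Sutskever and Hinton~\cite{sh} show that every distribution on $k$ bits is approximated arbitrarily well by sigmoid belief networks with at most $k+1$ units per layer. The divergences above are continuous in $\rho$. Hence deep networks whose other layers all have at most $k+1$ units come arbitrarily close to the infima.

\subsection{Significance of the results}

\paragraph*{The width needed at the critical point}
Take $g=g_c$ and $Q=1$, and fix any tolerance $\varepsilon>0$. By Eqs.~\eqref{eq:mainrev} and~\eqref{eq:mainfwd}, the least $k$ that brings either divergence below $\varepsilon$ is $\Theta(n/\log n)$, with constants depending on $\varepsilon$. So a layer that is close to the critical HFM can be wider than its parent layer by a factor of order $\log n$, and by no more.

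\paragraph*{Relevance has an exponential price}
For $0<g\le g_c+1$, Eq.~\eqref{eq:mainrev} reads
\begin{equation}
\inf_{q\in\cM}D(q\|h_n)=\max\{0,\ H[E]-\log\Lambda\}+O(1).
\end{equation}
Up to a constant, all relevance in excess of $\log\Lambda$ reappears as divergence. The two requirements that define the HFM thus compete in a narrow layer. Let $\Delta=\sum_mq(m_{\bs}=m)\,D(q(\cdot|m)\|\nu_m)$ measure the violation of the first one. The proof of Theorem~\ref{thm:lower} shows that every $q\in\cM$ obeys
\begin{equation}
\label{eq:tradeoff}
H[m_{\bs}]\le\log\Lambda+\log(2+\Delta)+C.
\end{equation}

\paragraph*{Breadth requires width}
Ref.~\cite{source} finds that the fitted $g$ of auto-encoders moves towards $g_c$ as the data get broader. Suppose that $g_c<g\le g_c+1$ and that $n$ is large enough for $\xi^n\le\alpha$. The coding cost $H[\bs]$ of $p^*$ is then of order $1/\alpha$, and Eq.~\eqref{eq:starrev} gives a floor of $\log(1+H[\bs]/\Lambda)+O(1)$. In this regime, a layer with $k$ binary parents can stay within bounded divergence of the fixed point only up to a coding cost of order $k\log k$, whatever the depth.

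\paragraph*{Precision substitutes for width}
Parents with $\beta$ bits each have $\Lambda$ of order $k(\beta+\log k)$. The floor disappears as $\beta\to\infty$, even for $k=1$. It is therefore a consequence of the discreteness of the parents, and cannot be derived from the rank of the weight matrix alone.

\section{Discussion}
\label{sec:end}

Our results add width to the two resources, depth and breadth, that Ref.~\cite{source} associates with abstraction. Within the model~\eqref{eq:layer}, they determine up to constants the best that any amount of the other two can achieve.

The results are scaling laws. We have not optimised the constants, and the bounds make no numerical prediction for the small layers studied in~\cite{source}. They hold at each admissible $g$, and so at a fitted one, but they are no obstacle when the fit lands far from $g_c$. They also concern what can be represented, and not what training finds. In particular, our construction gains its factor $\log k$ by using weights of very different magnitudes.

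Three questions remain open. The first is the leading constant in Eq.~\eqref{eq:mainfwd}. The second is the true rate at which the divergences vanish when $\Lambda\gg\ell$, where our lower bounds are void. The third is whether a single RBM, which cannot choose $\rho$ freely, can also gain the factor $\log k$.

\appendix

\section{Background}

\subsection{Information inequalities}

We use the following standard facts~\cite{ct}. The divergence is jointly convex. Pinsker's inequality states that $D\ge2\,\mathrm{TV}^2$, where TV is the total variation distance. If the second argument of $D$ is a product distribution, then $D$ is at least the sum of the divergences between the marginals on disjoint sets of units; we call this superadditivity. Finally, a non-negative integer variable with mean at most $\mu$ has entropy at most
\begin{equation}
\label{eq:geom}
(1+\mu)\log(1+\mu)-\mu\log\mu\le1+\log(1+\mu).
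\end{equation}
Applied to the rank of the level minus one, this gives $G\ge e^{H[m_{\bs}]-1}$, as in~\cite{massey}. The second inequality in~\eqref{eq:lowfwd} follows.

\subsection{The fixed points as mixtures}
\label{app:fixed}

Assume $0\le g\le g_c+1$, so that $e^{-1}\le\xi\le2$. Summing geometric series shows that both fixed points have the form $\sum_{j=0}^n\omega_jU_j$, with
\begin{align*}
h_n:&\quad \omega_j=(1-e^{-g})\,\xi^j/Z_n\quad(j<n),&\omega_n&=\xi^n/Z_n,\\
p^*:&\quad \omega_j=\alpha\,\xi^j\quad(j<n),&\omega_n&=\xi^n.
\end{align*}
Let $x_j=j$ if $g\ge g_c$, and $x_j=n-j$ otherwise. For both fixed points,
\begin{equation}
\label{eq:omega}
\sum_{j:\,x_j\ge x}\omega_j\le e^{1-x/\ell}\quad(x\ge0),\qquad\qquad
\omega_j\le e^r\omega_{j+r}\quad(0\le r\le n-j).
\end{equation}
The second inequality follows from $\omega_{j+r}\ge\xi^r\omega_j$. The first is trivial if $\ell=n$. Otherwise $\ell\ge1/|g-g_c|$, and it suffices to treat integer $x\le n$. The sum is then $\xi^x$ for $p^*$. For $h_n$ with $g<g_c$ it is at most $\xi^{-x}$, again by $\omega_{j+x}\ge\xi^x\omega_j$. For $h_n$ with $g\ge g_c$ it is at most $2\xi^x$, because $\xi^j/2\le Z_n\omega_j\le\xi^j$. These relations also give, for $h_n$,
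\begin{equation}
\label{eq:mono}
\omega_{j'}\le2\omega_j\qquad\text{whenever }x_{j'}\ge x_j.
\end{equation}

The level distribution of $h_n$ is $\pi_0=1/Z_n$ and $\pi_m=\xi^m/(2Z_n)$ for $m\ge1$. Since $(\ell-1)|g-g_c|\le1$, at least $\ell$ levels have probability at least $e^{-1}\max_{m\ge1}\pi_m$. Also $\pi_0\le2e\pi_1$. Hence $\max_m\pi_m\le2e^2/\ell$, and
\begin{equation}
\label{eq:PGh}
\Pi\le C\Lambda/\ell,\qquad H[m_{\bs}]\ge\log\ell-C,\qquad G\ge c\,\ell\qquad\text{for }h_n.
\end{equation}
Under $U_j$ the mean of $j-m_{\bs}$ is at most $1$, and $\sum_j\omega_jx_j\le e\ell$ by~\eqref{eq:omega}. So~\eqref{eq:geom}, applied to $x_{m_{\bs}}$, gives $H[m_{\bs}]\le\log\ell+C$. For $g>0$ the coding cost determines the level, and therefore $H[E]=\log\ell+O(1)$.

For $p^*$, the first term in~\eqref{eq:fixed} gives each level a mass of at most $2\alpha$, and the second term has total mass at most $\xi^n$. Moreover $\pi_m\ge\alpha\xi^m/2\ge\alpha/(2e^2)$ for $1\le m\le\ell$. Hence
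\begin{equation}
\label{eq:PGstar}
\Pi\le\min\{1,\ \xi^n+2\alpha\lceil\Lambda\rceil\},\qquad G\ge c\,\alpha\ell^2\qquad\text{for }p^*.
\end{equation}

\section{Details of the proofs}

\subsection{Proof of Proposition~\ref{prop:cuts}}
\label{app:cuts}

Marginalisation does not increase total variation, so a cut remains a cut when other units are deleted. We may thus assume that there are $N\ge1$ units and that all are cuts. Append a coordinate equal to $1$ to $\bv$, and put $d=k+1$. Then $\theta_j(\bv)=\bw_j\cdot\bv$ on $V_0=\{0,\dots,Q\}^k\times\{1\}\subset\mathbb Z^d$. Set
\[
T=3N,\qquad K=6dT,\qquad\gamma=1/(100d).
\]

Let $\bs$ be uniform on $\{0,1\}^N$, and define $V_0\supseteq V_1\supseteq\dots\supseteq V_N$ as follows. Call $j$ \emph{exposed} if $|\theta_j(\bv)|>K$ for some $\bv\in V_{j-1}$. In that case reveal $s_j$ and put
\[
V_j=\{\bv\in V_{j-1}:\ (2s_j-1)\,\theta_j(\bv)\ge-T\}.
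\]
Otherwise reveal nothing and put $V_j=V_{j-1}$. Let $\tau_j$ record the exposed indices up to $j$ and their bits, and let $\tau=\tau_N$. Whether $j$ is exposed is determined by $\tau_{j-1}$. Given $\tau$, the unexposed bits are independent and fair. A parent state is discarded only when it gives a revealed bit a probability below $e^{-T}$, so
\begin{equation}
\label{eq:discard}
q_{\bv}(\bs_{1:j})\le e^{-T}\qquad\text{for }\bv\in V_0\setminus V_j.
\end{equation}

\paragraph*{Step 1: few units are exposed}
For a lattice polytope $P\ni\bzero$, let $\vol P$ be its volume within its linear span. We normalise it so that the simplex formed by $\bzero$ and a basis of the lattice $\mathbb Z^d\cap\operatorname{span}P$ has volume $1$, and we put $\vol\{\bzero\}=1$. Then $\vol P\ge1$. If $P'\subseteq P$ are two such polytopes, then $\vol P'\le\vol P$, even when their dimensions differ. Indeed, adjoining to $P'$ a vertex of $P$ outside its span multiplies $\vol P'$ by a positive integer, the lattice height of that vertex. This can be repeated until the dimensions agree.

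Let $P_j$ be the convex hull of $V_j\cup\{\bzero\}$, and let $\Phi_j=2^{\dim P_j}\vol P_j\ge1$. Suppose that $j$ is exposed because of $\bv$. Write $P=P_{j-1}$ and $S=P\cap\{|\theta_j|\le T\}$, and measure volumes in the span of $P$. Put $t=3T/|\theta_j(\bv)|<1/(2d)$. The set $(1-t)S+t\bv$ lies in $P$. It is disjoint from $S$, because $|\theta_j|\ge2T$ on it, and it has at least half the volume of $S$. Hence $\vol S\le\frac23\vol P$.

The two sets $P\cap\{\pm\theta_j\ge-T\}$ contain the two possible polytopes $P_j$, and their volumes add up to $\vol P+\vol S\le\frac53\vol P$. If neither outcome lowers the dimension, the two values of $\Phi_j$ therefore add up to at most $\frac53\Phi_{j-1}$. If an outcome does lower it, they add up to at most $(\frac12+1)\Phi_{j-1}$, by monotonicity. In both cases $\E[\Phi_j|\tau_{j-1}]\le\frac56\Phi_{j-1}$.

Let $N_{\rm ex}$ be the number of exposed units. It follows that $\E\,(6/5)^{N_{\rm ex}}\le\Phi_0\le2^dd!\,Q^d$. By Jensen's inequality,
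\begin{equation}
\label{eq:exposed}
\E N_{\rm ex}\le Cd\log(dQ).
\end{equation}

\paragraph*{Step 2: the walk rarely reveals its last step}
For each $V\subseteq V_0$, fix a basis $B(V)\subseteq V$ of its span that spans a parallelepiped of maximal volume. By Cramer's rule, every $\bv\in V$ is a combination of $B(V)$ with coefficients in $[-1,1]$. Define
\[
\by_j=\sum_{i\le j,\ i\text{ unexposed}}s_i\bw_i,\qquad
X_j=\big(\bb\cdot\by_j+\gamma z_{j,\bb}\big)_{\bb\in B(V_j)},
\]
where the $z_{j,\bb}$ are independent standard Gaussians. Let $I_j$ be the mutual information of $s_j$ and $X_j$, given the value of $\tau$. We claim that, for every value of $\tau$,
\begin{equation}
\label{eq:info}
\sum_{j=1}^NI_j\le Cd\log(dNQ).
\end{equation}

Fix $\tau$. Concatenate $B(V_N),B(V_{N-1}),\dots,B(V_1)$ into one list $\bb_1,\bb_2,\dots$, with corresponding noises $z_1,z_2,\dots$. Let $r_j$ be the number of entries that come from $B(V_N),\dots,B(V_j)$. Thus $r_1\le Nd$ and $r_{N+1}=0$. Put
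\[
Y_j=(\bb_r\cdot\by_j+\gamma z_r)_{r\le r_j},\qquad
Y_j^-=(\bb_r\cdot\by_{j-1}+\gamma z_r)_{r\le r_j}.
\]
Let $\mathsf h$ denote differential entropy minus $\frac12\log(2\pi e\gamma^2)$ per coordinate, so that pure noise has $\mathsf h=0$. Since $X_j$ is part of $Y_j$, we have $I_j\le\mathsf h(Y_j)-\mathsf h(Y_j^-)$. Now $Y_1^-$ is pure noise, $Y_{N+1}^-$ is empty, and $Y_{j+1}^-$ consists of the first $r_{j+1}$ entries of $Y_j$. Therefore
\begin{equation}
\label{eq:telescope}
\sum_jI_j\le\sum_j\left[\mathsf h(Y_j)-\mathsf h(Y_{j+1}^-)\right]
=\sum_j\ \sum_{r_{j+1}<r\le r_j}\mathsf h(Y_{j,r}\,|\,Y_{j,1},\dots,Y_{j,r-1}).
\end{equation}

Call $r$ \emph{new} if $\bb_r$ is outside the span of $\bb_1,\dots,\bb_{r-1}$. At most $d$ indices are new. In the term $(j,r)$ we have $\bb_r\in V_j$, so $|\bb_r\cdot\bw_i|\le K$ for every unexposed $i\le j$. Bounding the entropy by that of a Gaussian of the same variance, a new term is at most $\frac12\log(1+NK^2/\gamma^2)$.

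If $r$ is not new, write $\bb_r=\sum_{t<r}a^{(r)}_t\bb_t$ with the Euclidean norm $|a^{(r)}|$ minimal. Then $Y_{j,r}-\sum_ta^{(r)}_tY_{j,t}$ is Gaussian with variance $\gamma^2(1+|a^{(r)}|^2)$. So the term is at most $\frac12\log(1+|a^{(r)}|^2)$.

To sum these terms, let $\Gamma_r$ be the Gram matrix of $\bb_1,\dots,\bb_r$. The Schur complement formula gives
\[
\frac{\det(\mathbb I+\Gamma_r/\epsilon)}{\det(\mathbb I+\Gamma_{r-1}/\epsilon)}
=\min_a\Big\{1+|a|^2+\epsilon^{-1}\big|\bb_r-\textstyle\sum_{t<r}a_t\bb_t\big|^2\Big\}.
\]
Take the product over $r$, multiply by one factor $\epsilon$ for each new index, and let $\epsilon\to0$. The left side tends to the product of the non-zero eigenvalues of $\Gamma_{r_1}$. This is at most $(Nd^2Q^2)^d$, because $\operatorname{tr}\Gamma_{r_1}\le Nd^2Q^2$. The right side tends to
\[
\prod_{r\text{ not new}}\big(1+|a^{(r)}|^2\big)\ \prod_{r\text{ new}}\operatorname{dist}\big(\bb_r,\operatorname{span}(\bb_1,\dots,\bb_{r-1})\big)^2 .
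\]
The second product is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Hence the terms of~\eqref{eq:telescope} that are not new add up to at most $\frac d2\log(Nd^2Q^2)$. This proves~\eqref{eq:info}.

\paragraph*{Step 3: a cut must be exposed or revealed by the walk}
By~\eqref{eq:exposed} and~\eqref{eq:info}, some $j$ satisfies
\[
\Pr(j\text{ exposed})+\E I_j\le\eta:=Cd\log(dNQ)/N.
\]
Suppose that $\eta\le1/50$. When $j$ is unexposed, the law of $(s_j,X_j)$ given $\tau$ depends only on $\tau_{j-1}$. By Pinsker's inequality, the laws of $X_j$ given $s_j=0$ and given $s_j=1$ are then within total variation $\sqrt{2I_j}$.

Draw $\tau_{j-1}$. Conditionally on it, draw two strings $\bs,\bs'\in\{0,1\}^j$ with $s_j=0$ and $s_j'=1$. If $j$ is unexposed, also draw their noise vectors $z,z'$, and use a maximal coupling of $X_j$ and $X'_j$. Each string has uniform first $j-1$ bits. Except with probability $\eta+\sqrt{2\eta}\le0.22$, unit $j$ is unexposed and $X_j=X_j'$. Except with further probability $0.04$, Markov's inequality gives $\gamma(\|z\|_1+\|z'\|_1)\le\frac12$.

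The two strings agree on exposed units. So on these events, for every $\bv\in V_j$,
\[
\left|\log\frac{q_{\bv}(\bs)}{q_{\bv}(\bs')}\right|
=|\bv\cdot(\by_j-\by'_j)|\le\sum_{\bb\in B(V_j)}|\bb\cdot(\by_j-\by_j')|\le\frac12 .
\]
Let $q$ be the marginal on $\bs_{1:j}$ of the mixture that makes $j$ a cut, and put $u=2^{1-j}$. Using~\eqref{eq:discard} and $e^{-3N}\le u/20$, we get
\begin{equation}
\label{eq:partner}
q(\bs)\le e^{1/2}q(\bs')+u/20 .
\end{equation}
On the other hand, the definition of a cut gives $\Pr(q(\bs)<u/2)\le0.2$. It also gives $\E\,q(\bs')\le u/10$, and hence $\Pr(q(\bs')>u/4)\le0.4$. All the exceptional events together have probability at most $0.86$. Outside them, \eqref{eq:partner} yields $\frac12\le\frac14e^{1/2}+\frac1{20}$, which is false.

Thus $\eta>1/50$, that is, $N/d\le C\log(d^2Q\cdot N/d)$. This implies $N\le Cd\log(dQ)\le C_0\Lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
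\label{app:lower}

Fix $q\in\cM$ and its fields. For $L\ge2$, split the units into residue classes modulo $L$. Call $j$ an \emph{$L$-cut} if it is a cut of the layer formed by its own class. By Proposition~\ref{prop:cuts}, there are at most $C_0\Lambda L$ of them. Write $A_j=\{1\le i<j:\ i\equiv j\bmod L\}$. For $m<j<m+L$, the sets $A_j\cup\{j\}$ are disjoint and $A_j\subseteq\{1,\dots,m-1\}$.

\begin{lemma}
\label{lem:rank}
Let $d_0,\dots,d_n\ge0$. Suppose that, for all $L\ge2$ and $0\le m\le n-L+1$, at most $200\,d_m$ of the units $m+1,\dots,m+L-1$ fail to be $L$-cuts. Then there is a bijection $R:\{0,\dots,n\}\to\{1,\dots,n+1\}$ with $R(m)\le C_1\Lambda(1+d_m)$ for all $m$.
\end{lemma}

\begin{proof}
Given $t\ge0$, take $L=\lceil400t\rceil+2$. A level $m\le n-L+1$ with $d_m\le t$ has at least $(L-1)/2$ $L$-cuts among the next $L-1$ units. Each $L$-cut is counted by at most $L-1$ levels. Allowing for the last $L-1$ levels, at most $2C_0\Lambda L+L-1\le C_1\Lambda(1+t)$ levels have $d_m\le t$. Rank the levels by increasing $d_m$.
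\end{proof}

\paragraph*{Proof of~\eqref{eq:lowrev} and~\eqref{eq:tradeoff}}
Consider the joint law $\rho(\bv)q_{\bv}(\bs)$. Let $\pi^q$ be the law of $m_{\bs}$, let $\rho_m$ be the law of $\bv$ given $m_{\bs}=m$, and put $q^{(m)}=\sum_{\bv}\rho_m(\bv)q_{\bv}$. The event $m_{\bs}=m$ involves only units $i\ge m$. Therefore $\bs_{1:m-1}$ has the same law under $q^{(m)}$ as under $q(\cdot|m)$. Define
\[
d_m=D(q(\cdot|m)\|\nu_m)+\sum_{j>m}q^{(m)}(s_j=1).
\]
By superadditivity,
\[
d_m\ge\sum_{m<j<m+L}\left[D\big(q^{(m)}_{A_j}\,\big\|\,\text{uniform}\big)+q^{(m)}(s_j=1)\right],
\]
where the subscript denotes a marginal. If a bracket is at most $1/200$, then $q^{(m)}$ makes $j$ an $L$-cut, with total variation at most $\frac1{20}+\frac1{200}$. So Lemma~\ref{lem:rank} applies. For each $\bv$,
\[
\sum_jq_{\bv}(s_j=1)\,q_{\bv}(m_{\bs}<j)\le\sum_jq_{\bv}(s_j=1)\,q_{\bv}(m_{\bs}\le j)=\sum_{j\ge1}q_{\bv}(m_{\bs}=j)\le1 .
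\]
Hence $\sum_m\pi^q_md_m\le\Delta+1$, and
\[
\sum_m\pi_m^qR(m)\le C_1\Lambda(2+\Delta).
\]
Together with~\eqref{eq:geom}, this proves~\eqref{eq:tradeoff}. The chain rule and the Gibbs variational inequality now give
\[
D(q\|p)=\Delta+D(\pi^q\|\pi)\ge-2+\sum_m\pi_m^q\frac{R(m)}{C_1\Lambda}+D(\pi^q\|\pi)
\ge-2-\log\sum_m\pi_me^{-R(m)/(C_1\Lambda)}.
\]
Group the ranks into consecutive blocks of size $\lceil\Lambda\rceil$. Each block has $\pi$-mass at most $\Pi$, so the last sum is at most $\Pi\sum_{i\ge0}e^{-i/C_1}$. This proves~\eqref{eq:lowrev}.

\paragraph*{Proof of~\eqref{eq:lowfwd}}
Now use the joint law $r(\bs,\bv)=p(\bs)\rho(\bv)q_{\bv}(\bs)/q(\bs)$. Its divergence from $\rho(\bv)q_{\bv}(\bs)$ equals $D(p\|q)$. By the chain rule,
\[
D':=\sum_{\bv}r(\bv)\,D(r(\cdot|\bv)\|q_{\bv})\le D(p\|q).
\]
Put $d_m=n$ if $\pi_m=0$. Otherwise define
\[
d_m=\sum_{\bv}r(\bv|m)\,D(r(\cdot|\bv,m)\|q_{\bv}),\qquad q^{(m)}=\sum_{\bv}r(\bv|m)\,q_{\bv}.
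\]
Apply superadditivity for each $\bv$, and then convexity. This shows that $d_m$ is at least the sum, over $m<j<m+L$, of the divergences between the marginals of $\nu_m$ and of $q^{(m)}$ on $A_j\cup\{j\}$. If $j$ is not an $L$-cut, its term exceeds $1/50$ by Pinsker's inequality. So Lemma~\ref{lem:rank} applies again.

Since $m_{\bs}$ is a function of $\bs$, we have $\sum_m\pi_md_m=D'+H[m_{\bs}|\bv]$. To bound the last term, split $\bs$ into its odd and even units. Then
\[
H[m_{\bs}|\bv]\le I(\bs_{\rm odd};\bs_{\rm even}|\bv)+H[m_{\bs}|\bs_{\rm odd}]+H[m_{\bs}|\bs_{\rm even}].
\]
The mutual information is at most $D'$, because each $q_{\bv}$ is a product. Under $p$, the bits before $m_{\bs}$ are fair. So the distance from $m_{\bs}$ back to the last active odd unit, or to $0$ if there is none, has mean at most $3$. By~\eqref{eq:geom}, $H[m_{\bs}|\bs_{\rm odd}]\le4\log4-3\log3<9/4$. The same holds for the even units. Therefore
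\[
G\le\sum_m\pi_mR(m)\le C_1\Lambda\left(\tfrac{11}2+2D(p\|q)\right),
\]
which gives~\eqref{eq:lowfwd}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:upper}

The lower bounds follow from Theorem~\ref{thm:lower}, Eqs.~\eqref{eq:PGh} and~\eqref{eq:PGstar}, and $D\ge0$. For the upper bounds we return to $\bv\in\{0,\dots,Q\}^k$. The case $Q=1$ of the next lemma is the known fact on subset sums recalled in Section~\ref{sec:lit}.

\begin{lemma}
\label{lem:chain}
There are a linear function $f$ and parent states $\bv_0,\dots,\bv_J$, with $J+1\ge\Lambda/24$, such that all $f(\bv_a)$ are positive and $f(\bv_a)\ge e\,f(\bv_{a+1})$ for $a<J$.
\end{lemma}

\begin{proof}
Let $t=\lfloor\log_2k\rfloor$ and $\beta=\lfloor\log_2Q\rfloor+1$. Index $2^t$ parents by $x\in\{0,1\}^t$ and set the others to zero. A state is then a function $v(x)$, with Fourier coefficients $\hat v(S)=2^{-t}\sum_xv(x)(-1)^{\sum_{i\in S}x_i}$. List the subsets $S_1,S_2,\dots$ of $\{1,\dots,t\}$ by non-decreasing size, and put $f(v)=\sum_r\lambda^r\hat v(S_r)$.

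The coordinates in $S_r$ have $n_r=\max\{1,2^{|S_r|-1}\}$ patterns of even parity. For each $u\in\{1,2,4,\dots\}$ with $u\le Qn_r$, choose a state that depends only on these coordinates, vanishes on odd patterns, and has values adding up to $u$ on the even patterns. It has $\hat v(S_r)=u2^{-|S_r|}$. It has $\hat v(S_{r'})=0$ for $r'>r$, because $S_{r'}\not\subseteq S_r$. So $f(v)=(1+o(1))\lambda^ru2^{-|S_r|}$ as $\lambda\to\infty$.

The ratios of consecutive values tend to $2$ or to $\infty$. The number of values is at least
\[
\sum_r\frac{\beta+|S_r|}2=\frac{2^t(2\beta+t)}4\ge\frac k{12}\log_2(2kQ)\ge\frac\Lambda{12}.
\]
Take $\lambda$ large, sort the values in decreasing order, and keep every second one.
\end{proof}

For real $\phi$, let $[\phi]$ be the point of $\{0,\dots,J\}$ nearest to $\lfloor\phi\rfloor$. Given real numbers $\phi_1,\dots,\phi_n$, define the fields
\[
\theta_i(\bv)=-e^{\phi_i-[\phi_i]}\,f(\bv)/f(\bv_{[\phi_i]}).
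\]
By Lemma~\ref{lem:chain},
\begin{equation}
\label{eq:fields}
0<-\theta_i(\bv_a)\le e^{\phi_i-a}\ \text{ if }[\phi_i]\le a,\qquad
-\theta_i(\bv_a)\ge e^{\phi_i-a}\ \text{ if }[\phi_i]\ge a .
\end{equation}
Also $q_{\bzero}=U_n$. Below, $p=\sum_j\omega_jU_j$ is either fixed point.

\paragraph*{Upper bounds on $D(p\|q)$}
We place the available values of $f$ more densely where $\omega$ is large. Let
\[
\psi(x)=J\big(1-e^{-x/(4\ell)}\big)+\frac{x}{4\ell},\qquad
\phi(y)=\begin{cases}\psi(y-\frac12)&\text{if }g\ge g_c,\\ J-\psi(n+\frac12-y)&\text{if }g<g_c,\end{cases}
\]
and take $\phi_i=\phi(i)$. The function $\phi$ is increasing. Assign to $U_j$ the state $\bv_a$ with $a=[\phi(j+\frac12)]$, and write $x=x_j$. Then $|\phi(j+\frac12)-a|\le1+x/(4\ell)$. For $u>0$ we have $\log\cosh(u/2)\le u$ and $\log(1+e^{-u})\le1/u$. So~\eqref{eq:fields} gives
\begin{align*}
D(U_j\|q_{\bv_a})&=\sum_{i\le j}\log\cosh\frac{\theta_i(\bv_a)}2+\sum_{i>j}\log\big(1+e^{\theta_i(\bv_a)}\big)\\
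&\le e^{1+x/(4\ell)}\sum_ie^{-|\phi(i)-\phi(j+1/2)|}.
\end{align*}
Since $\psi$ is concave, the $i^{\rm th}$ term of the last sum is at most $F(|i-j-\frac12|)$, where $F(t)=e^{\psi(x)-\psi(x+t)}$. Since $F$ is convex, its sum over $t=\frac12,\frac32,\dots$ is at most
\[
\int_0^\infty F(t)\,dt=4\ell\int_0^1\exp\big(-Je^{-x/(4\ell)}z\big)\,dz\le\frac{4\ell\,e^{x/(4\ell)}}{\max\{J,1\}} .
\]
Therefore
\begin{equation}
\label{eq:component}
D(U_j\|q_{\bv_a})\le\frac{C\ell}{\Lambda}\,e^{x_j/(2\ell)} .
\end{equation}
Mix the assigned states with weights $\omega_j$. By~\eqref{eq:omega}, $\sum_j\omega_je^{x_j/(2\ell)}\le1+e$. Convexity then gives $D(p\|q)\le C\ell/\Lambda$, which proves~\eqref{eq:mainfwd}.

This also proves~\eqref{eq:starfwd} when $\ell<n$, because then $\alpha\ell\ge1-e^{-1}$. When $\ell=n$, assign to $U_n$ the state $\bzero$, at no cost. The other components have total weight $1-\xi^n\le\alpha\ell$, and each costs at most $C\ell/\Lambda$ by~\eqref{eq:component}. So~\eqref{eq:starfwd} holds in this case too.

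\paragraph*{Upper bounds on $D(q\|p)$}
In this direction we reproduce a window of levels accurately and omit the others. For an integer $t\ge1$, let $W=\{j:x_j\le\lfloor J/t\rfloor\}$, and let $j_0=\min W$. Take $\phi_i=t(i-j_0-\frac12)$. Assign to $j\in W$ the state $\bv_a$ with $a=t(j-j_0)\le J$, and write $q_j=q_{\bv_a}$.

By~\eqref{eq:fields}, in this state $|\theta_i|\le e^{-t(j-i+1/2)}$ for $i\le j$, and $\theta_{j+r}\le-e^{t(r-1/2)}$ for $r\ge1$. Each of the first $j$ factors of $q_j(\bs)$ is at most $\frac12e^{|\theta_i|/2}$. If $m_{\bs}=j+r$, the factor of unit $j+r$ is at most $e^{\theta_{j+r}}$. Hence, pointwise,
\[
q_j\le\exp(e^{-t/2})\Big(U_j+\sum_{r=1}^{n-j}2^r\exp\big(-e^{t(r-1/2)}\big)U_{j+r}\Big).
\]
Let $q=\sum_{j\in W}\omega_jq_j/\omega(W)$. We have $\omega_j\le e^r\omega_{j+r}$ by~\eqref{eq:omega}, and $\sum_{r\ge1}(2e)^r\exp(-e^{t(r-1/2)})\le Ce^{-t/2}$. It follows that $q\le\exp(Ce^{-t/2})\,p/\omega(W)$ pointwise, and so
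\begin{equation}
\label{eq:window}
D(q\|p)\le-\log\omega(W)+Ce^{-t/2}.
\end{equation}

Let $p=h_n$ and $y=\ell/(J+1)\le24\ell/\Lambda$. If $J<4\ell$, take $t=1$. By~\eqref{eq:omega}, the set $\{j:x_j\le2\ell\}$ has weight at least $\frac12$. By~\eqref{eq:mono}, its weight is at most $(1+4y)\,\omega(W)$. Since $y\ge\frac14$, the right side of~\eqref{eq:window} is at most $\log(1+Cy)$.

If $J\ge4\ell$, take $t=\lfloor\sqrt{J/\ell}\rfloor\ge2$. Then $\lfloor J/t\rfloor\ge t\ell$, so $\omega(W)\ge1-e^{1-t}$. The right side of~\eqref{eq:window} is at most $Ce^{-t/2}\le Cy$. Since $y\le\frac14$, this is again at most $\log(1+Cy)$ for a larger $C$. This proves~\eqref{eq:mainrev}.

Finally let $p=p^*$. With $t=1$ we have $\omega(W)\ge1-\xi^{J+1}\ge c\min\{1,\alpha\Lambda\}$. Alternatively, $q=U_n$ gives $D(q\|p^*)\le-\log\xi^n$, because $p^*\ge\xi^nU_n$. The better of these two choices proves~\eqref{eq:starrev}.\qed

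\end{document}
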